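# Quadratic Signaling Games with a Limited Number of Combiner Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarıtaş, Stavrou, Thobaben and Skoglund showed that linear strategies are optimal in a scalar Gaussian signaling game whose decoder sees one convex combination of the encoder's channel and a noisy observation of the source. We ask how far their error bound can be improved when $n$ i.i.d. Gaussian symbols are sent in $n$ channel uses and the decoder takes $\kappa n$ linear combinations of its $2n$ observations, $1\le\kappa\le2$. For $\kappa=1$, neither block coding nor an adaptive choice of combinations improves the bound. For combinations fixed in advance, we find the least error over all block lengths at every power. For adaptive combinations, we prove a closed-form lower bound $1/G$ on the normalized error. Long blocks approach it at all powers up to an explicit threshold, and at every power the best signal-to-distortion ratio lies in $[G-\frac12,G]$. When $1<\kappa<2$ and the power is not too small, adaptivity strictly helps, because the encoder can tell the decoder which subspace to observe. The supremum of this gain is the factor $e^{1/e}$. In the Stackelberg game over long blocks, the power price at which the encoder falls silent jumps as soon as $\kappa>1$.

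## I. Introduction

A decision maker often has more observations than it can process, and must merge them before acting. What it loses depends on how many merged observations it keeps and on when it decides how to merge them. If one of the observations comes from another decision maker, the loss also affects what that party chooses to send.

Consider the game of [1]. An encoder sends a message about a Gaussian source over a Gaussian channel with signal-to-noise ratio (SNR) $S$. The decoder also has a noisy view of the source with SNR $\rho$, but it sees only one convex combination of the two signals. By [1, Theorem III.2], its normalized error is at least $1/(1+S+\rho)$, and linear strategies attain this value. A decoder that keeps both signals can approach $1/((1+S)(1+\rho))$ by block coding [5], [6]. Three questions lie between these results:

- Does the bound of [1] survive block coding and more general combining?
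- How does the error decrease as the decoder keeps more combinations?
- Does it help to choose later combinations after seeing earlier ones?

### A. Motivational Example

Suppose that a monitoring station measures a field with a local sensor array and also receives a radio report from a better placed sensor. The array and the radio share a bank of analog-to-digital converters, which is fed by a programmable linear stage. One conversion per field sample corresponds to the setup of [1], and two conversions remove the restriction. In between, the station can convert part of the report first and use it to program the remaining conversions. The report then has two purposes: it describes the field, and it points the array.

### B. Related Literature

Strategic information transmission goes back to Crawford and Sobel [2], and its version with commitment to Kamenica and Gentzkow [3]. Quadratic games over Gaussian channels are analyzed in [4]. The combining decoder was introduced in [1], whose single-stage Stackelberg result is our starting point.

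For an unrestricted decoder, the limit for long blocks follows from Wyner–Ziv coding and separation [5], [6]. Nonlinear maps beat linear ones in that setting even without delay [7]. A different front-end restriction, one-bit conversion, is considered in [8]. Once the combining ratio is fixed, the model of [1] is an instance of Gaussian state amplification [9], [10]. Following an analog transmission with a Wyner–Ziv refinement is a known hybrid technique [11].

The closest antecedent of our adaptive scheme is the side information "vending machine" of Permuter and Weissman [12]. They showed that it can pay to spend rate on decoder actions that are correlated with the source, and we use that idea. Their actions select a memoryless side channel symbol by symbol, and their message arrives over a separate noiseless link. Here an action selects a subspace for a whole block, it may depend on all earlier outputs, and the message competes with the side information for those outputs. The theorems of [12] therefore do not give our bounds.

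Adapting a fixed number of linear measurements is classically useless under a Gaussian prior [13]; see [14] for limits under sparsity. The gain below arises because a nonlinear encoder makes the joint observation non-Gaussian. Our construction also borrows random subspace codebooks [15], Poisson codebooks [16], and the geometry of nested Wyner–Ziv codes [17].

### C. Contributions

All results concern an i.i.d. Gaussian source, one channel use per symbol, and $\kappa\in[1,2]$ combiner outputs per symbol. The lower bounds hold at every block length, while the achievability results allow long blocks.

1. Closed-form lower bounds are proved for fixed and for adaptive linear combiners (Theorems III.1 and III.2). At $\kappa=1$, both equal the bound of [1].
2. The bound for fixed combiners is shown to be tight at every power. The adaptive bound is tight up to an explicit power, and is within an additive $1/2$ in signal-to-distortion ratio at every power (Theorem IV.1).
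3. The parameters for which adaptivity helps are characterized, and its largest gain is determined (Theorem IV.2).
4. The encoder's silence threshold is found, together with the Stackelberg cost on an explicit range of power prices (Theorem V.1).

For $1<\kappa<2$ and powers above the threshold in item 2, we do not determine the exact adaptive error.

Section II formulates the problem. Section III gives the lower bounds, Section IV the coding scheme, and Section V the equilibrium analysis. Section VI concludes, and the proofs are in the appendices.

**Notations:** Random vectors are bold, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. We write $r^i=(r_1,\dots,r_i)$. All strategies are Borel measurable.

## II. System Model and Problem Formulation

### A. System Model

Let $\sigma_x^2,\sigma_v^2,\sigma_w^2>0$ be the variances of the source, the channel noise and the observation noise, and put $\rho=\sigma_x^2/\sigma_w^2$. We rescale so that all three have unit variance. The encoder observes $\mathbf x\sim\mathcal N(0,I_n)$ and sends $\mathbf m=\gamma^e(\mathbf x)\in\mathbb R^n$. The two channels produce

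$$\mathbf y=\mathbf m+\mathbf v,\qquad \mathbf z=\sqrt\rho\,\mathbf x+\mathbf w,$$

where $\mathbf x,\mathbf v,\mathbf w$ are independent standard Gaussian vectors.

The decoder accesses $\boldsymbol\xi=(\mathbf y,\mathbf z)\in\mathbb R^{2n}$ only through $k\le\kappa n$ outputs

$$r_i=\langle g_i,\boldsymbol\xi\rangle,\qquad i=1,\dots,k,$$

and forms an estimate $\hat{\mathbf x}=\gamma^d(r^k)$. The combiner is *fixed* if the vectors $g_i$ are constants, and *adaptive* if each $g_i$ may be a function of $r^{i-1}$. There is no feedback to the encoder. The single-stage game of [1] has $n=k=1$ and nonnegative weights.

Throughout, $\kappa\in[1,2]$, and $\delta=\kappa-1$ is the number of extra outputs per symbol.

### B. Preliminaries

We use three standard facts.

- **(F1)** If $\mathbf x\sim\mathcal N(0,I_n)$ and $\mathbf E\|\mathbf x-\hat{\mathbf x}\|^2\le nD$, then $I(\mathbf x;\hat{\mathbf x})\ge\frac n2\log\frac1D$ [18, Ch. 10].
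- **(F2)** On the Gaussian channel with unit noise, every rate below $\frac12\log(1+L)$ is achievable with vanishing maximal error probability and codewords of energy at most $L$ per channel use [18, Ch. 9].
- **(F3)** Let $\Sigma$ be a symmetric $N\times N$ matrix with eigenvalues $\mu_1\ge\dots\ge\mu_N$, and let $Q$ be $k\times N$ with orthonormal rows. Then the $j$th largest eigenvalue of $Q\Sigma Q^T$ lies in $[\mu_{j+N-k},\mu_j]$ [19, Sec. 4.3].

### C. Problem Formulation

Let $D_{\rm fix}(S)$ be the infimum of $\frac1n\mathbf E\|\mathbf x-\hat{\mathbf x}\|^2$ over all block lengths, all encoders with $\mathbf E\|\mathbf m\|^2\le nS$, all fixed combiners and all estimators. Define $D_{\rm ad}(S)$ in the same way with adaptive combiners. Reading $\mathbf z$ alone shows that

$$D_{\rm ad}(S)\le D_{\rm fix}(S)\le\frac1{1+\rho}.\tag{1}$$

Both functions are nonincreasing. They are midpoint convex, since two schemes can be repeated to a common length and concatenated. Hence they are continuous on $(0,\infty)$.

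The costs are those of [1], taken per symbol. In the original units, the decoder pays $(x-\hat x)^2$ and the encoder pays $(x-\hat x-b)^2+\theta m^2$, where $b$ is a known bias and $\theta>0$ is the price of power.

The encoder commits first. The decoder then chooses a combiner and uses the conditional mean; if no best combiner exists, its error is understood as an infimum. The estimation error has mean zero, so the bias contributes $b^2$, as in [1]. The encoder's Stackelberg cost over all block lengths is therefore

$$J^{e,*}=b^2+\sigma_x^2\inf_{S\ge0}\{D(S)+\vartheta S\},\qquad \vartheta=\frac{\theta\sigma_v^2}{\sigma_x^2},\tag{2}$$

with $D=D_{\rm fix}$ or $D=D_{\rm ad}$.

## III. Lower Bounds on the Estimation Error

The bounds are expressed through the functions $F$ and $G$ of Table I. For $\delta=0$, the middle row applies to every $S\ge0$.

**Table I.** Upper bounds on the signal-to-distortion ratio.

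| Case | $F(S)$: fixed combiner | $G(S)$: adaptive combiner |
|---|---|---|
| $S\le\delta\rho$ | $(1+\rho)(1+S/\delta)^\delta$ | $(1+\rho)(1+S/\delta)^\delta$ |
| $\delta\rho\le S\le\rho/\delta$ | $(1+S+(1-\delta)\rho)(1+\rho)^\delta$ | $\left(1+\frac{S+\rho}{\kappa}\right)^\kappa$ |
| $S\ge\rho/\delta$ | $(1+S+(1-\delta)\rho)(1+\rho)^\delta$ | $(1+S)(1+\rho/\delta)^\delta$ |

**Theorem III.1.** *For all $\kappa\in[1,2]$ and $S\ge0$, we have $D_{\rm fix}(S)\ge1/F(S)$.*

*Proof:* See Appendix A.

**Theorem III.2.** *For all $\kappa\in[1,2]$ and $S\ge0$, we have $D_{\rm ad}(S)\ge1/G(S)$.*

*Proof:* See Appendix B.

**Remark III.1.** At $\kappa=1$ we have $F=G=1+S+\rho$. Thus the scalar linear strategies of [1] remain optimal among all block codes and all adaptive linear combiners with one output per symbol. At $\kappa=2$, both functions equal the Wyner–Ziv value $(1+S)(1+\rho)$.

**Remark III.2.** An affine encoder gains nothing from extra outputs or from adaptivity. If its linear part is $B$, the error covariance given all of $(\mathbf y,\mathbf z)$ is $((1+\rho)I+B^TB)^{-1}$. Since $\operatorname{tr}B^TB\le nS$, Jensen's inequality gives an error of at least $1/(1+S+\rho)$ per symbol.

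## IV. Encoder-Steered Combining

For $\kappa>1$, some combined directions must lie entirely in the side channel. A fixed combiner sees SNR $\rho$ in these directions, whatever the encoder does. An adaptive combiner can see more.

In our scheme, the encoder searches a codebook of rotations for one that moves extra source energy into the first coordinates. It sends the index of that rotation digitally, and the decoder reads the side channel in the rotated basis. The rate spent on the index is recovered in full, because learning the energy profile reduces the remaining uncertainty by the same amount.

The scheme has the following parameters. The digital message occupies $an$ channel uses at SNR $L$. After rotation, a fraction $c$ of the source coordinates has energy $p$ per coordinate and is read through the side channel alone. The other coordinates have energy $q$ per coordinate. They are either read at SNR $h$ by combining the two channels, or not read at all.

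**Proposition IV.1.** *Let $S>0$, $a,c\in(0,1]$, $L\ge0$ and $0<q\le1\le p$, where $cp+(1-c)q=1$, and $q=1$ if $c=1$. Assume one of the following:*

- *Hybrid mode: $a\le\min\{\delta,c\}$, $h\ge\rho q$, and $aL+(1-c)(h-\rho q)\le S$.*
- *Digital mode: $a+c\le\kappa$, $h=0$, and $aL\le S$.*

*If*

$$D\le\min\left\{\frac p{1+\rho p},\frac q{1+h}\right\}\quad\text{and}\quad D(1+L)^a(1+\rho p)^c(1+h)^{1-c}\ge1,\tag{3}$$

*then $D_{\rm ad}(S)\le D$. If also $p=q=1$, then $D_{\rm fix}(S)\le D$.*

*Proof:* See Appendix C.

For $0<\delta<1$, let $p^*$ be the solution in $(1,1/\delta)$ of

$$(1-\delta p)(1+\rho p)^\delta=1-\delta,\tag{4}$$

and put $S^*=\rho(\kappa p^*-1)$. The solution exists and is unique. Indeed, the left side of (4) exceeds $1-\delta$ at $p=1$ and vanishes at $p=1/\delta$, and in between its derivative has the sign of $\rho-1-\kappa\rho p<0$. It follows that $\delta\rho<S^*<\rho/\delta$.

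**Theorem IV.1.** *Let $\kappa\in[1,2]$, $\rho>0$ and $S\ge0$.*

*(i) $D_{\rm fix}(S)=1/F(S)$.*

*(ii) $D_{\rm ad}(S)=1/G(S)$ if $\kappa\in\{1,2\}$, or if $1<\kappa<2$ and $S\le S^*$.*

*(iii) In every case,*
$$G(S)-\frac12\le\frac1{D_{\rm ad}(S)}\le G(S).$$

*Proof:* See Appendix D.

**Theorem IV.2.** *The strict inequality $D_{\rm ad}(S)<D_{\rm fix}(S)$ holds if and only if $1<\kappa<2$ and $S>\delta\rho$. For each $\kappa\in(1,2)$,*

$$\sup_{S\ge0,\ \rho>0}\frac{D_{\rm fix}(S)}{D_{\rm ad}(S)}=\delta^{-\delta}.$$

*The largest value of this supremum is $e^{1/e}$, reached at $\kappa=1+1/e$.*

*Proof:* See Appendix E.

**Remark IV.1.** For $\delta\rho\le S\le S^*$, the optimal error is $(1+(S+\rho)/\kappa)^{-\kappa}$. This is the Shannon limit of an encoder that controls the total power $S+\rho$ and has $\kappa$ channel uses per symbol. Steering thus makes the side channel's power as useful as the encoder's own, although the encoder cannot change that channel's input. As $\rho\to\infty$, equation (4) gives $p^*\to1/\delta$, so this regime fills almost all of the middle row of Table I.

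**Remark IV.2.** Take $\kappa=3/2$ and $\rho=2$, for which $p^*=3/2$ and $S^*=5/2$. At $S=5/2$, the best signal-to-distortion ratio is $5.5$ with an affine encoder, $4.5\sqrt3\approx7.79$ with a fixed combiner, and exactly $8$ with an adaptive combiner.

## V. Stackelberg Equilibrium

We now insert the error functions into (2). For $\kappa=1$, silence is optimal if and only if $\vartheta\ge(1+\rho)^{-2}$, as in [1, Theorem III.3]. This threshold is discontinuous in $\kappa$.

**Theorem V.1.** *Consider the game (2), in which the block length is unrestricted.*

*(i) For $1<\kappa\le2$ and either class of combiners, silence is optimal if and only if $\vartheta\ge(1+\rho)^{-1}$.*

*(ii) Let $1<\kappa<2$, let the combiner be adaptive, and let $(1+\rho p^*)^{-\kappa-1}\le\vartheta\le(1+\rho)^{-1}$. Then*
$$J^{e,*}=b^2+\sigma_x^2(D_\vartheta+\vartheta S_\vartheta),$$
*with $S_\vartheta$ and $D_\vartheta$ given in Table II. Along every sequence of encoders whose costs tend to $J^{e,*}$, the power tends to $S_\vartheta$ and the decoder's error tends to $D_\vartheta$.*

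**Table II.** Equilibrium power and error with an adaptive combiner.

| Case | $S_\vartheta$ | $D_\vartheta$ |
|---|---|---|
| $(1+\rho)^{-\kappa-1}\le\vartheta\le(1+\rho)^{-1}$ | $\delta\left[(\vartheta(1+\rho))^{-1/\kappa}-1\right]$ | $\left(\vartheta^\delta/(1+\rho)\right)^{1/\kappa}$ |
| $(1+\rho p^*)^{-\kappa-1}\le\vartheta\le(1+\rho)^{-\kappa-1}$ | $\kappa\left[\vartheta^{-1/(\kappa+1)}-1\right]-\rho$ | $\vartheta^{\kappa/(\kappa+1)}$ |

*Proof:* See Appendix F.

**Remark V.1.** In the second row of Table II, the decoder's error does not depend on $\rho$. Within this regime, the encoder answers any improvement of the side channel by lowering its power by the same amount, and so it receives the whole benefit.

## VI. Conclusion

For i.i.d. Gaussian sources with one channel use per symbol, the single-stage bound of [1] cannot be improved with one combiner output per symbol. With more outputs, we found the optimal error for fixed combiners at all powers, and for adaptive combiners up to the power $S^*$. The gain from adaptivity is at most $e^{1/e}$, and this constant is sharp.

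For $1<\kappa<2$ and $S>S^*$, the optimal adaptive signal-to-distortion ratio is determined only within $1/2$. Closing this gap, and treating $\kappa<1$ or sources with memory, remain open.

## Appendix A: Proof of Theorem III.1

We first make a reduction that is also used in Appendix B. Replace $g_i$ by its normalized component $e_i$ orthogonal to $e_1,\dots,e_{i-1}$. If this component is zero, use instead the first standard basis vector outside their span, orthonormalized in the same way. By induction, the new outputs determine the old ones. The new combiner is fixed if the old one is, and otherwise $e_i$ is a function of the earlier new outputs.

Adding outputs if necessary, we may therefore assume that $k=\lfloor\kappa n\rfloor$ and $\mathbf r=Q\boldsymbol\xi$, where $Q$ has orthonormal rows $e_1,\dots,e_k$. Write

$$\boldsymbol\xi=\mathbf s+\boldsymbol\omega,\qquad \mathbf s=(\mathbf m,\sqrt\rho\,\mathbf x),\qquad\boldsymbol\omega=(\mathbf v,\mathbf w).$$

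Now let $Q$ be fixed, and let $\mu_1\ge\dots\ge\mu_{2n}\ge0$ be the eigenvalues of $\Sigma=\mathbf E[\mathbf s\mathbf s^T]$. The Gaussian maximum entropy bound and (F3) give

$$2I(\mathbf x;\mathbf r)\le\log\det(I+Q\Sigma Q^T)\le\sum_{j=1}^k\log(1+\mu_j).$$

Also $\operatorname{tr}\Sigma\le n(S+\rho)$. If $\delta=0$, Jensen's inequality and (F1) finish the proof.

Let $\delta>0$. The matrix $\Sigma$ has $\rho I_n$ as a principal submatrix, so (F3) gives $\mu_n\ge\rho\ge\mu_{n+1}$. Put

$$u=\frac1n\sum_{j\le n}\mu_j,\qquad u'=\frac1{\delta n}\sum_{n<j\le k}\mu_j.$$

Then $u\ge\rho\ge u'$ and $u+\delta u'\le S+\rho$. In particular, $u'\le\min\{\rho,S/\delta\}$. Apply Jensen's inequality to each group, placing any unused weight of the second group at zero. This yields

$$\frac2nI(\mathbf x;\mathbf r)\le\log(1+S+\rho-\delta u')+\delta\log(1+u').$$

On $[0,\min\{\rho,S/\delta\}]$ we have $S+\rho-\delta u'\ge\rho\ge u'$, so the right side is nondecreasing in $u'$. Its value at the upper endpoint is $\log F(S)$, and (F1) gives the theorem. ∎

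## Appendix B: Proof of Theorem III.2

Use the reduction of Appendix A. The matrix $Q=Q(\mathbf r)$ is now random, so the eigenvalue argument no longer applies. We compare $\mathbf r$ with the output that the same combiner would produce from a Gaussian input.

**Step 1: the noise.** Let $N_i=\langle e_i,\boldsymbol\omega\rangle$. Since $r_i=\langle e_i,\mathbf s\rangle+N_i$, the vectors $e_1,\dots,e_i$ are functions of $(\mathbf x,N^{i-1})$.

We claim that, given $(\mathbf x,N^i)$, the projection of $\boldsymbol\omega$ onto $\{e_1,\dots,e_i\}^\perp$ is standard Gaussian on that subspace. This holds for $i=0$. If it holds for $i-1$, then $e_i$ is a conditionally fixed unit vector in $\{e_1,\dots,e_{i-1}\}^\perp$. The component along $e_i$ and the remaining component are therefore conditionally independent and standard Gaussian, which proves the claim for $i$.

In particular, $N_1,\dots,N_k$ are i.i.d. $\mathcal N(0,1)$ and independent of $\mathbf x$. The conditional density of the outputs thus satisfies

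$$\mathbf E\log P(\mathbf r\mid\mathbf x)=-\frac k2\log(2\pi e).$$

**Step 2: a reference density.** Fix $\lambda_1,\lambda_2\ge1$, and put

$$\Lambda=\operatorname{diag}(\lambda_1I_n,\lambda_2I_n),\qquad M(r)=Q(r)\Lambda Q(r)^T.$$

Let $\tilde P(r)$ be the $\mathcal N(0,M(r))$ density evaluated at $r$. Factor it into successive conditional Gaussian densities. The mean and variance in the $i$th factor depend only on $r^{i-1}$ and $e_1,\dots,e_i$, hence only on $r^{i-1}$. Integrating over $r_k,\dots,r_1$ in turn shows that $\tilde P$ is a probability density.

Since relative entropy is nonnegative,

$$2I(\mathbf x;\mathbf r)\le2\,\mathbf E\log\frac{P(\mathbf r\mid\mathbf x)}{\tilde P(\mathbf r)}=\mathbf E\left[\log\det M+\mathbf r^TM^{-1}\mathbf r\right]-k.\tag{5}$$

The expectations are finite because $I\preceq M\preceq\max\{\lambda_1,\lambda_2\}I$ and $\mathbf E\|\boldsymbol\xi\|^2<\infty$.

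**Step 3: the quadratic term.** Let $\Pi=Q^TQ$ and $\boldsymbol\zeta=\mathbf s+\Pi\boldsymbol\omega$, so that $Q\boldsymbol\zeta=\mathbf r$. The matrix $\Lambda^{1/2}Q^TM^{-1}Q\Lambda^{1/2}$ is an orthogonal projection. Applying it to $\Lambda^{-1/2}\boldsymbol\zeta$ gives

$$\mathbf r^TM^{-1}\mathbf r\le\boldsymbol\zeta^T\Lambda^{-1}\boldsymbol\zeta.$$

Given $(\mathbf x,N^k)$, both $\boldsymbol\zeta$ and $\Pi$ are determined, and $\boldsymbol\xi-\boldsymbol\zeta\sim\mathcal N(0,I-\Pi)$ by Step 1. Computing $\mathbf E[\boldsymbol\xi^T\Lambda^{-1}\boldsymbol\xi]$ in two ways, we obtain

$$\mathbf E[\boldsymbol\zeta^T\Lambda^{-1}\boldsymbol\zeta]+\mathbf E\operatorname{tr}\big(\Lambda^{-1}(I-\Pi)\big)=\mathbf E[\mathbf s^T\Lambda^{-1}\mathbf s]+\operatorname{tr}\Lambda^{-1}.$$

Substitution in (5) gives

$$2I(\mathbf x;\mathbf r)\le\frac{nS}{\lambda_1}+\frac{n\rho}{\lambda_2}+\mathbf E\left[\log\det M+\operatorname{tr}(Q\Lambda^{-1}Q^T)-k\right].\tag{6}$$

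**Step 4: a pointwise bound.** Split $Q=[Q_y\ Q_z]$ into two $k\times n$ blocks, and let $t_1,\dots,t_k\in[0,1]$ be the eigenvalues of $T=Q_yQ_y^T$. Both $T$ and $I-T=Q_zQ_z^T$ have rank at most $n$. Hence at least $k-n$ of the $t_j$ equal $0$, and at least $k-n$ equal $1$.

The bracket in (6) equals $\sum_j\psi(t_j)$, where

$$\psi(t)=\log\big(\lambda_1t+\lambda_2(1-t)\big)+\frac t{\lambda_1}+\frac{1-t}{\lambda_2}-1.$$

Its derivative is

$$\psi'(t)=(\lambda_1-\lambda_2)\left(\frac1{\lambda_1t+\lambda_2(1-t)}-\frac1{\lambda_1\lambda_2}\right).$$

The second factor is nonnegative because $\lambda_1,\lambda_2\ge1$, so $\psi$ is monotone. Its endpoint values are $\phi(\lambda_2)$ and $\phi(\lambda_1)$, where $\phi(\lambda)=\log\lambda+1/\lambda-1$ is nonnegative and increasing on $[1,\infty)$.

Thus every term of the sum is at most $\phi(\lambda_{\max})$, and at least $k-n$ terms equal $\phi(\lambda_{\min})$. Since $k-n\le\delta n$,

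$$\frac2nI(\mathbf x;\mathbf r)\le\frac S{\lambda_1}+\frac\rho{\lambda_2}+\phi(\lambda_{\max})+\delta\,\phi(\lambda_{\min}).\tag{7}$$

**Step 5: the choice of levels.** In the three rows of Table I, take respectively

$$(\lambda_1,\lambda_2)=\left(1+\tfrac S\delta,\ 1+\rho\right),\quad\left(1+\tfrac{S+\rho}\kappa,\ 1+\tfrac{S+\rho}\kappa\right),\quad\left(1+S,\ 1+\tfrac\rho\delta\right).$$

If $\lambda=1+E/\beta$ with $E\ge0$ and $\beta>0$, then $E/\lambda+\beta\phi(\lambda)=\beta\log\lambda$. By this identity, the right side of (7) equals $\log G(S)$ in each case. The theorem follows from (F1). ∎

## Appendix C: Proof of Proposition IV.1

The rotated source is not Gaussian, so we need a form of Wyner–Ziv coding that depends only on distances. The following lemma uses standard ideas from [16], [17]. In this appendix, limits of random quantities are in probability.

**Lemma C.1.** *Let $0<D\le\Delta$, and let the integers $K_d$ satisfy $\liminf\frac1d\log K_d>\frac12\log(\Delta/D)$. Let $\mathbf u,\hat{\mathbf u}\in\mathbb R^d$ be random vectors with $\|\mathbf u-\hat{\mathbf u}\|^2/d\to\Delta$. Using shared randomness independent of this pair, an encoder that sees $\mathbf u$ can send one of $K_d$ labels such that a decoder that sees $\hat{\mathbf u}$ and the label produces $\tilde{\mathbf u}$ with $\|\mathbf u-\tilde{\mathbf u}\|^2/d\to D$.*

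*Proof:* If $D=\Delta$, take $\tilde{\mathbf u}=\hat{\mathbf u}$. Otherwise put $\tau=\Delta D/(\Delta-D)$, so that $(\Delta+\tau)/\tau=\Delta/D$.

The codebook is a homogeneous Poisson process in $\mathbb R^d$ with mean $d$ points in a ball of radius $\sqrt{d\tau}$. Each point has an independent uniform label in $\{1,\dots,K_d\}$ and an independent uniform mark in $[0,1]$. The encoder selects the point $\mathbf t$ with the smallest mark within distance $\sqrt{d\tau}$ of $\mathbf u$, and sends its label. Such a point exists with probability $1-e^{-d}$.

Given that it exists, $\mathbf t-\mathbf u$ is uniform on the ball and independent of $(\mathbf u,\hat{\mathbf u})$. Therefore

$$\frac{\|\mathbf t-\mathbf u\|^2}d\to\tau,\qquad\frac{\langle\mathbf t-\mathbf u,\mathbf u-\hat{\mathbf u}\rangle}d\to0,\qquad\frac{\|\mathbf t-\hat{\mathbf u}\|^2}d\to\Delta+\tau.$$

The decoder searches for the received label within distance $\sqrt{d(\Delta+\tau+\eta)}$ of $\hat{\mathbf u}$, where $\eta>0$. Labels are independent of the positions and of the selection. The probability that another point in this ball has the same label is thus at most

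$$\frac d{K_d}\left(\frac{\Delta+\tau+\eta}\tau\right)^{d/2},$$

which tends to zero for small $\eta$. So the decoder recovers $\mathbf t$ with probability tending to one. It outputs $\tilde{\mathbf u}=(\tau\hat{\mathbf u}+\Delta\mathbf t)/(\Delta+\tau)$, whose squared error per coordinate tends to

$$\frac{\tau^2\Delta+\Delta^2\tau}{(\Delta+\tau)^2}=D.\qquad∎$$

We now construct the scheme. Shared randomness is allowed at first and removed at the end. If $c=1$, all references to the second group of coordinates are omitted.

**Rates.** Put $\Delta_1=p/(1+\rho p)$ and $\Delta_2=q/(1+h)$, and define

$$R_0=-\frac c2\log p-\frac{1-c}2\log q,\qquad R_1=\frac c2\log\frac{\Delta_1}D,\qquad R_2=\frac{1-c}2\log\frac{\Delta_2}D.$$

These rates are nonnegative, by concavity of the logarithm and (3). The terms $\log p$ and $\log q$ cancel in their sum, and (3) gives

$$2(R_0+R_1+R_2)=-\log\left[D(1+\rho p)^c(1+h)^{1-c}\right]\le a\log(1+L).$$

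Fix $\eta>0$, and choose $\epsilon>0$ with $R_0+R_1+R_2+3\epsilon<\frac a2\log(1+L+\eta)$. For large $n$, let

$$n_0=\lfloor an\rfloor-1,\qquad n_1=\lceil cn\rceil,\qquad n_2=n-n_1.$$

**Steering.** If $p=q=1$, set $U=I$. Otherwise $c<1$, and we draw $\lceil e^{n(R_0+\epsilon)}\rceil$ independent Haar orthogonal matrices.

For such a matrix $U$, split $U\mathbf x=(\mathbf u_1,\mathbf u_2)$ into parts of lengths $n_1$ and $n_2$. Given $\mathbf x\ne0$, the ratio $\|\mathbf u_1\|^2/\|\mathbf x\|^2$ has the $\operatorname{Beta}(n_1/2,n_2/2)$ distribution. By Stirling's formula, uniformly within distance $1/n$ of $cp\in(0,1)$, its density is

$$\exp\left(\frac n2\big[c\log p+(1-c)\log q\big]+o(n)\right)=e^{-nR_0+o(n)}.$$

With probability tending to one, some matrix in the codebook therefore puts the ratio within $1/n$ of $cp$. The encoder selects the first such matrix, or the first matrix if there is none. Both for this choice and in the case $U=I$,

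$$\|\mathbf u_1\|^2/n_1\to p,\qquad\|\mathbf u_2\|^2/n_2\to q.\tag{8}$$

**Transmission.** For $j=1,2$, the encoder computes a label for $\mathbf u_j$ as in Lemma C.1, using $\lceil e^{n(R_j+\epsilon)}\rceil$ labels and parameters $(\Delta_j,D)$. It sends the index of $U$ and both labels in the first $n_0$ channel uses, with a code of power $L+\eta$. By (F2), they are decoded correctly with probability tending to one.

In the hybrid mode, choose $A\ge0$ with $(A^2+\rho)q=h$. The encoder sends $A\mathbf u_2$ in the next $n_2$ channel uses, which are available because $a\le c$. It sends zeros instead if $\|A\mathbf u_2\|^2>n[(1-c)(h-\rho q)+\eta]$. By (8), this event has vanishing probability.

All remaining inputs are zero. In both modes, $\|\mathbf m\|^2\le n(S+2\eta)$ always holds.

**Combining.** The decoder reads the first $n_0$ coordinates of $\mathbf y$ and decodes $U$ and the labels. It then reads the first $n_1$ coordinates of $U\mathbf z$.

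In the hybrid mode, it also reads the $n_2$ coordinates of

$$\frac{A\mathbf y'+\sqrt\rho\,\mathbf z'}{\sqrt{A^2+\rho}},$$

where $\mathbf y'$ is the analog part of $\mathbf y$ and $\mathbf z'$ consists of the last $n_2$ coordinates of $U\mathbf z$.

The number of outputs is $n_0+n\le\kappa n$ in the hybrid mode, and $n_0+n_1\le\kappa n$ in the digital mode. When $U=I$, the combiner is fixed.

**Estimation.** Consider an ideal system in which the decoder is given the correct digital message and $A\mathbf u_2$ is always sent in the hybrid mode. It agrees with the actual system with probability tending to one.

In the ideal system, $U$ depends only on the source and the codebook. The outputs after the first $n_0$ are therefore

$$\sqrt\rho\,\mathbf u_1+\mathbf n_1\qquad\text{and, in the hybrid mode,}\qquad\sqrt{A^2+\rho}\,\mathbf u_2+\mathbf n_2,$$

where the noises are standard Gaussian and independent of $(\mathbf u_1,\mathbf u_2)$.

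Suppose that $\|\mathbf u\|^2/d\to\sigma^2$ and that $g\mathbf u+\mathbf n$ is observed with such a noise. Multiplying the observation by $g\sigma^2/(1+g^2\sigma^2)$ gives an estimate whose squared error per coordinate tends to $\sigma^2/(1+g^2\sigma^2)$. By (8), the decoder thus obtains estimates $\hat{\mathbf u}_j$ with

$$\|\mathbf u_j-\hat{\mathbf u}_j\|^2/n_j\to\Delta_j,\qquad j=1,2.$$

In the digital mode this holds with $\hat{\mathbf u}_2=0$, since then $\Delta_2=q$.

These pairs are independent of the Poisson codebooks, so Lemma C.1 applies. The estimate $\hat{\mathbf x}=U^T(\tilde{\mathbf u}_1,\tilde{\mathbf u}_2)$ satisfies $\|\mathbf x-\hat{\mathbf x}\|^2/n\to D$ in the ideal system, and hence in the actual one.

**Expected error.** Replace $\hat{\mathbf x}$ by zero if its norm exceeds $3\sqrt n$. Since $D\le1$, this happens with vanishing probability. The error per symbol is now bounded by the uniformly integrable variable $2\|\mathbf x\|^2/n+18$, so its expectation tends to $D$.

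For each $n$, fix a realization of the shared randomness whose expected error is no larger than the average. The power and output constraints hold for every realization. Hence $D_{\rm ad}(S+2\eta)\le D$, and also $D_{\rm fix}(S+2\eta)\le D$ if $p=q=1$. Letting $\eta\to0$ and using continuity at $S>0$ proves the proposition. ∎

## Appendix D: Proof of Theorem IV.1

The lower bounds on the errors are Theorems III.1 and III.2, so only achievability remains. The case $S=0$ follows from (1), and we assume $S>0$.

**Cases with $F=G$.** If $\delta=0$, send $\mathbf m=\sqrt S\,\mathbf x$ and read $\sqrt S\,\mathbf y+\sqrt\rho\,\mathbf z$. The error is $1/(1+S+\rho)$.

If $\delta=1$, or if $0<\delta<1$ and $S\le\delta\rho$, use the digital mode with $a=\delta$, $c=p=q=1$ and $L=S/\delta$. Condition (3) holds with $D=1/((1+\rho)(1+S/\delta)^\delta)$, and the combiner is fixed.

This proves all three claims in these cases. From now on, $0<\delta<1$ and $S>\delta\rho$.

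**Parts (i) and (ii).** Let $p_0=(S+\rho)/(\kappa\rho)>1$. For $1\le p\le\min\{p_0,p^*\}$, use the hybrid mode with

$$a=c=\delta,\qquad q=\frac{1-\delta p}{1-\delta},\qquad L=h=S+\rho(1-\delta p).$$

The inequality $p\le p_0$ is equivalent to $h\ge\rho p$, and so $h\ge\rho q$. The power is

$$\delta h+(1-\delta)(h-\rho q)=h-\rho(1-\delta p)=S.$$

Take $D=1/H(p)$, where

$$H(p)=\big(1+S+\rho(1-\delta p)\big)(1+\rho p)^\delta.$$

The second condition in (3) holds with equality. For the first condition, we have

$$D\le\frac1{1+h}\le\frac p{1+\rho p}.$$

Moreover, $D\le q/(1+h)$ is equivalent to $q(1+\rho p)^\delta\ge1$, which holds because $p\le p^*$. Proposition IV.1 now gives

$$D_{\rm ad}(S)\le1/H(p)\qquad\text{for }1\le p\le\min\{p_0,p^*\}.\tag{9}$$

At $p=1$, the combiner is fixed and $H(1)=F(S)$, which proves (i). If $S\le S^*$, then $p_0\le p^*$ and $S<\rho/\delta$. In that case $H(p_0)=(1+\rho p_0)^\kappa=G(S)$, which proves (ii).

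**Part (iii).** Choose

$$(a,c)=\begin{cases}\left(\dfrac{\kappa S}{S+\rho},\dfrac{\kappa\rho}{S+\rho}\right),&S\le\rho/\delta,\\[2mm](1,\delta),&S>\rho/\delta,\end{cases}\qquad L=\frac Sa.$$

Then $a\le1$, $c<1$, $a+c=\kappa$, and $G=(1+L)^a(1+\rho/c)^c$.

Put $D=1/(G-\frac12)$. If $D\ge1/(1+\rho)$, the claim follows from (1). Otherwise use the digital mode with

$$q=D,\qquad p=\frac{1-(1-c)D}c>1.$$

The first condition in (3) holds because $D=q$ and $D<1/(1+\rho)\le p/(1+\rho p)$.

For the second condition, $cp\le1$ implies $1+\rho p\ge cp\,(1+\rho/c)$. Since $DG=1+D/2$,

$$D(1+L)^a(1+\rho p)^c\ge\left(1+\frac D2\right)\big(1-(1-c)D\big)^c.\tag{10}$$

The function $t\mapsto(1-(1-c)t)^{-c}$ is convex on $[0,1]$. It equals $1$ at $t=0$, and it equals $c^{-c}\le e^{1/e}<3/2$ at $t=1$. It is therefore at most $1+t/2$, and the right side of (10) is at least $1$. Proposition IV.1 gives $D_{\rm ad}(S)\le D$. ∎

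## Appendix E: Proof of Theorem IV.2

If $\delta\in\{0,1\}$ or $S\le\delta\rho$, then $F=G$, and the two errors coincide by Theorem IV.1. Otherwise $\min\{p_0,p^*\}>1$, and

$$(\log H)'(1)=\delta\rho\left(\frac1{1+\rho}-\frac1{1+S+(1-\delta)\rho}\right)>0.$$

Taking $p$ slightly larger than $1$ in (9) gives $D_{\rm ad}<1/F=D_{\rm fix}$.

Now let $0<\delta<1$. We have $D_{\rm fix}/D_{\rm ad}\le G/F$, and this ratio is $1$ in the first row of Table I. In the other two rows,

$$G\le\big(1+S+(1-\delta)\rho\big)(1+\rho/\delta)^\delta.\tag{11}$$

This is immediate in the last row. In the middle row, $\ell=(S+\rho)/\kappa$ lies in $[\rho,\rho/\delta]$. Hence $\ell=S+\rho-\delta\ell\le S+(1-\delta)\rho$, and (11) follows from $G=(1+\ell)(1+\ell)^\delta$.

By (11),

$$\frac GF\le\left(\frac{1+\rho/\delta}{1+\rho}\right)^\delta\le\delta^{-\delta}.$$

Conversely, Theorem IV.1 gives $D_{\rm fix}/D_{\rm ad}\ge(G-\frac12)/F$. With $S=\rho^2$ and $\rho\to\infty$, the right side tends to $\delta^{-\delta}$. Finally, $-\delta\log\delta$ is largest at $\delta=1/e$. ∎

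## Appendix F: Proof of Theorem V.1

Let $\ell(S)$ equal $S/\delta$, $(S+\rho)/\kappa$ and $S$ in the three rows of Table I, respectively. This function is continuous and increasing, and

$$-\frac d{dS}\,\frac1{G(S)}=\frac1{G(S)(1+\ell(S))}.\tag{12}$$

The right side is continuous and decreases strictly from $(1+\rho)^{-1}$ to zero. Thus $1/G(S)+\vartheta S$ is strictly convex, tends to infinity, and has a unique minimizer. This minimizer is zero if and only if $\vartheta\ge(1+\rho)^{-1}$.

Both $D_{\rm fix}$ and $D_{\rm ad}$ are at least $1/G$, with equality on $[0,\delta\rho]$. Silence is therefore optimal when $\vartheta\ge(1+\rho)^{-1}$. For smaller $\vartheta$, a small positive power does strictly better. This proves (i).

For (ii), set (12) equal to $\vartheta$. In the first two rows of Table I, this gives respectively

$$\vartheta=(1+\rho)^{-1}(1+S/\delta)^{-\kappa},\qquad\vartheta=\left(1+\frac{S+\rho}\kappa\right)^{-\kappa-1}.$$

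The solutions are the values $S_\vartheta$ in Table II, and $D_\vartheta=1/G(S_\vartheta)$. The assumed range of $\vartheta$ corresponds exactly to $0\le S_\vartheta\le S^*$. There $D_{\rm ad}=1/G$ by Theorem IV.1, so (2) has the stated value.

Finally, an encoder with power $S$ leaves the decoder with an error of at least $1/G(S)$. Along a sequence of encoders whose costs approach the infimum, $1/G(S)+\vartheta S$ must therefore approach its minimum. Hence the powers tend to $S_\vartheta$, and the errors then tend to $D_\vartheta$. ∎
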